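# Checking the forecast: Near-optimal regret from an offline oracle in bandit geometric optimization with side information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit geometric optimization with side information. In each of $T$ rounds the algorithm sees a random context, picks a decision from a set $S\subset\mathbb R^d$, and learns only the cost of that decision. The costs are linear, and are chosen by an adaptive adversary who also sees the context. The algorithm competes with the best of $N$ policies in hindsight. It can sample contexts, but it can reach the policies only through an offline optimization oracle.

The best known oracle-efficient regret bound is $\tilde O(\sqrt{|S|\,T\log N})$. We replace the number of decisions by the dimension, obtaining $\tilde O(\sqrt{dT\log N})$. Up to logarithmic factors, this is optimal even for computationally unbounded algorithms.

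We also treat decision sets too large to list, with an oracle that accepts only linear costs. There we obtain regret $\tilde O(d\sqrt{T\log N})$ in time polynomial in $d$ and $T$.

## 1 Introduction

A courier crosses town once a day. Before leaving he reads a bulletin about the weather and the day's events. He then picks a route, and learns how long that route took and nothing else. At his annual review he is compared with the best *rule* for choosing routes from bulletins. There are too many routes to try each one, and too many rules to write down. He does own a program which, given a stack of bulletins with complete traffic maps, finds the best rule for that stack. Is this program enough to keep up with the best rule, even if the traffic reacts to his past choices?

Formally, there is a compact decision set $S\subset\mathbb R^d$, a distribution $\mu$ on contexts, and a class $\Pi$ of $N\ge2$ policies, each mapping contexts to $S$. In round $t$ a context $z^t\sim\mu$ is drawn independently and shown to both players. The adversary, knowing $z^t$ and the whole past, chooses $c^t\in\mathbb R^d$ with $|c^t\cdot x|\le1$ on $S$. Simultaneously the algorithm chooses $x^t\in S$, and it is told only $c^t\cdot x^t$. Its regret is

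$$\sum_{t=1}^T c^t\cdot x^t-\min_{\pi\in\Pi}\sum_{t=1}^T c^t\cdot\pi(z^t).$$

We bound the expectation of this quantity, with the minimum inside the expectation. Nothing is assumed about how costs depend on contexts.

The algorithm may sample from $\mu$. It may also call an oracle which, given contexts $z_j$ and functions $w_j:S\to\mathbb R$, returns a policy maximizing $\sum_jw_j(\pi(z_j))$. We consider two versions.

- **General oracle.** The set $S$ is a list of $K$ vectors and the $w_j$ are arbitrary tables. This is the usual oracle of contextual bandits.
- **Linear oracle.** The $w_j$ must be linear, of either sign. The set $S$ is itself accessed by linear optimization, and may be exponentially large or infinite.

With a single context and one policy for each decision, the second version is online bandit geometric optimization.

### 1.1 Previous work.

Without contexts, Kalai and Vempala [17] solved the full-information problem by following a perturbed leader. Awerbuch and Kleinberg [5] and McMahan and Blum [21] added separate exploration rounds to handle bandit feedback. Dani and Hayes [11], whose paper is our starting point, proved that this gives regret $O(\mathrm{poly}(d)T^{2/3})$ against an adaptive adversary. They also showed that algorithms of this form cannot improve the exponent.

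Regret $\mathrm{poly}(d)\sqrt T$ was later obtained by other methods, first against oblivious adversaries [12, 1, 9] and then against adaptive ones [8, 29]. Wei [27] recently reached $\sqrt T$ with a perturbed leader.

With contexts, exponential weights over $\Pi$ with the estimators of [8, 9] gives regret $\tilde O(\sqrt{dT\log N})$, but takes time linear in $N$. For oracle algorithms some restriction on the contexts is necessary [15], and independent contexts with sampling access is the standard one. In this model a sequence of papers [23, 26, 7] reached the exponent $2/3$, which Buzaglo and Hazan [10] also attain without sampling access. Banihashem and Hajiaghayi [6] then obtained $O(\sqrt{KT\log N}\,\log(KT))$. Theirs is the closest result to ours. All these bounds are polynomial in the number of decisions, and say nothing once $K\ge T$.

| Source | Oracle | Regret |
|---|---|---|
| [23] | general | $T^{3/4}K^{1/2}(\log N)^{1/4}$ |
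| [26] | general | $(KT)^{2/3}(\log N)^{1/3}$ |
| [7] | general | $T^{2/3}(K\log N)^{1/3}$ |
| [6] | general | $\sqrt{KT\log N}$ |
| Theorem 1.1 | general | $\sqrt{dT\log N}$ |
| Theorem 1.2 | linear | $d\sqrt{T\log N}$ |

Table 1: Oracle-efficient bounds for random contexts and adversarial costs, omitting logarithmic factors in $K$ and $T$.

Efficient bounds in terms of $d$ are known under further assumptions. In [22, 13] the adversary's linear parameter cannot depend on the current context. In [28] the mean costs come from a fixed, known regression class. We know of no earlier oracle-efficient $\tilde O(\mathrm{poly}(d)\sqrt{T\log N})$ bound for arbitrary policies and adversarial costs.

### 1.2 Main results.

**Theorem 1.1.** *With the general oracle, there is an algorithm whose expected regret against every adaptive adversary is*
$$O\big(\sqrt{dT\log N}\,\log^{3/2}T\big).$$
*Its expected running time is polynomial in $d$, $K$ and $T$.*

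The regret does not depend on $K$ at all, and Section 7 shows that it is optimal up to logarithmic factors. Theorem 5.1 replaces $d$ by an effective dimension, which also covers kernel costs.

**Theorem 1.2.** *With the linear oracle, there is an algorithm whose expected regret against every adaptive adversary is*
$$O\big(d\sqrt{T\log N}\,\log^{3/2}T\big).$$
*Its expected running time is polynomial in $d$ and $T$.*

Oracle calls, policy evaluations, samples and real arithmetic operations count as single steps. The polynomials have large degree. We do not know whether the extra factor $\sqrt d$ in Theorem 1.2 is necessary.

Both algorithms follow a perturbed leader, and both choose the perturbation by local search on the potential function of the analysis. At a local minimum, any context at which the leader is unstable is one at which the leader reveals a great deal about its perturbation. The leader can reveal only $\ln N$ nats in all, so such contexts are rare.

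Several ingredients are borrowed. Perturbing with imaginary contexts is the method of [23, 26], and Poisson perturbations appear in [14]. The view of the perturbed leader as the gradient of a potential is from [2]. Our information bound is in the spirit of Russo and Zou [24]. Optimistic estimates go back to [4, 8], and linear bonuses to [3, 29]. Trading a Gaussian average against a determinant is the variational argument of Lewis [20].

### 1.3 Organization of the paper.

Section 2 describes the algorithm and reduces its analysis to three inequalities. Section 3 proves the information bound. Section 4 analyzes the local search and proves inequalities (2) and (3). Sections 5 and 6 prove Theorems 1.1 and 1.2, and Section 7 gives the lower bound. The Appendix contains the proof of (1) and two subroutines.

## 2 Problem Formulation

We work with gains $g^t=-c^t$, and let $\mathrm{opt}=\max_\pi\sum_tg^t\cdot\pi(z^t)$. We assume that $T$ exceeds an absolute constant, and that $d\le T$, since otherwise the theorems are trivial. To avoid questions of measurability we take the set of contexts to be countable.

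A 2-approximate barycentric spanner of $S$ can be found with polynomially many linear optimizations [5]. After changing coordinates we may therefore assume
$$\{e_1,\dots,e_d\}\subset S\subset[-2,2]^d,$$
so that $\|g^t\|_2\le\sqrt d$. For a distribution $q$ on $S$, write $\bar q$ for its mean and $\Sigma_q=\mathbf E_q\,xx^\top$. For a function $w$ on $S$, write $\|w\|=\sup_S|w|$.

A *term* is a pair $(z,w)$ that the oracle accepts. A list $L$ of terms gives each policy the score $L(\pi)=\sum_{(z,w)\in L}w(\pi(z))$. Let $\mathrm{top}(L)=\max_\pi L(\pi)$. The *leader* is the maximizing policy returned by the oracle, with ties broken in a fixed order. We write $+$ for concatenation of lists.

**Definition 2.1.** A *scheme* has a set of states, including an initial state $\sigma_0$. Each state $\sigma$ has:

- a finite measure $\nu_\sigma$ on functions $w$, with $\int w(x)\,d\nu_\sigma\ge0$ for all $x\in S$;
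- a *reserve* $R(\sigma)\ge0$;
- a finite list of *neighbors*, which includes $\sigma$ and $\sigma_0$.

The scheme also has a *playing rule*. This chooses a decision, observes its gain, and outputs a function $w$ as an estimate of the gain vector.

Fix a polynomially bounded $B_0\ge R(\sigma_0)+\int\|w\|\,d\nu_{\sigma_0}$, and call $\sigma$ *admissible* if $R(\sigma)\le B_0$. We require a polynomially bounded $B$ that dominates $B_0$ and the norm of every estimate. For admissible $\sigma$, it must also dominate $\int(1+\|w\|^2)\,d\nu_\sigma$ and the number of neighbors. All these objects must be efficiently computable or samplable.

There is also an accuracy parameter $\delta$, on which $B$ does not depend. We call a quantity *negligible* if it is at most $\sqrt\delta$ times a fixed polynomial. We take $\delta$ to be an inverse polynomial small enough that the negligible quantities below are smaller than any inverse polynomial we need.

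**Definition 2.2.** A *field* assigns an admissible state $\sigma(z,i)$ to each context $z$ and each *label* $i\in\{1,\dots,m\}$. Its *perturbation* $Y$ is the Poisson process of terms with intensity
$$\frac Tm\sum_{i=1}^m\mu(dz)\,\nu_{\sigma(z,i)}(dw).$$
Given a list $L$ and a field, put
$$\begin{aligned}
G_z(w)&=\mathbf E\big[\mathrm{top}(L+Y+(z,w))-\mathrm{top}(L+Y)\big],\\
\mathrm{price}_z(\sigma)&=\int G_z\,d\nu_\sigma+R(\sigma),\\
\Phi&=\mathbf E\,\mathrm{top}(L+Y)+T\,\mathbf E_{z,i}R(\sigma(z,i)).
\end{aligned}$$
Here $z\sim\mu$ and $i$ is uniform. A state is *settled at $z$* if no neighbor is cheaper by more than $\delta$.

Let $Q$ be the law of the leader of $L+Y$, and let $Q_{z,w}$ be the law of the leader of $L+Y+(z,w)$. Define
$$\mathcal I(z,\sigma)=\int\mathrm{KL}(Q_{z,w}\,\|\,Q)\,\nu_\sigma(dw).$$

We drop the subscript $z$ when the context is fixed. Let $X_w$ be the decision at $z$ of the leader of $L+Y+(z,w)$, and let $P$ be the law of $X_0$. The function $G$ is convex, with $|G(w)|\le\|w\|$. Scoring the leader for $w$ on the list with $w'$ gives
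$$G(w')\ge G(w)+\mathbf E\,(w'-w)(X_w).$$
In particular $\mathbf E\,w(X_0)\le G(w)\le\mathbf E\,w(X_w)$. Hence
$$D(w)=G(w)-\mathbf E\,w(X_0)$$
is convex and nonnegative, with $D(0)=0$. It also follows that $\mathrm{price}(\sigma)\ge R(\sigma)$.

> **Algorithm 2.1.**
> Start with $L$ empty and $\sigma(z,i)=\sigma_0$ everywhere.
> **for** $t:=1$ **to** $T$
> 1. Tune the field, as described in Section 4.
> 2. Observe $z^t$ and draw a uniform label $i$.
> 3. Run the playing rule at $z^t$ with state $\sigma(z^t,i)$. It plays $x^t$ and outputs $w^t$.
> 4. Append $(z^t,w^t)$ to $L$.

We ask two things of the playing rule, for parameters $\eta,\alpha,\beta>0$ and every feasible gain vector $g$. Expectations are over the rule's own coins.

- **Optimism.** For every $x\in S$, we have $\mathbf E\exp\big(\eta(g\cdot x-w(x))\big)\le e^{1/T}$.
- **Stability.** If $\sigma$ is settled at $z$, then $\mathbf E\,[G_z(w)-g\cdot x^t]\le\alpha+\beta\,\mathcal I(z,\sigma)$.

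Let $\Phi_0$ be the initial potential, $L^T$ the final list, and $G^t$ the function $G_{z^t}$ in step 3 of round $t$. For any scheme with these properties we will prove

$$\mathbf E\,\mathrm{opt}\le\mathbf E\,\mathrm{top}(L^T)+(1+\ln N)/\eta,\tag{1}$$
$$\mathbf E\,\mathrm{top}(L^T)\le\mathbf E\sum_tG^t(w^t)+\Phi_0+1,\tag{2}$$
$$\mathbf E\sum_tG^t(w^t)\le\mathbf E\sum_tg^t\cdot x^t+\alpha T+\beta\ln N+1.\tag{3}$$

Adding them gives
$$\mathbf E(\mathrm{regret})\le\Phi_0+\alpha T+(\beta+1/\eta)(1+\ln N)+2.\tag{4}$$

**Remark 2.1.** Nothing below couples the decision sets of different contexts. So $S$ may depend on $z$, with the coordinates and initial state computed separately for each context.

## 3 What the leader gives away

We use two standard facts about a Poisson process $Y$ of finite intensity $\nu$ [19]. For bounded $f$ and $F$,
$$\mathbf E\exp\sum_{y\in Y}f(y)=\exp\int(e^f-1)\,d\nu,\qquad
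\mathbf E\sum_{y\in Y}F(y,Y)=\int\mathbf E\,F(y,Y+y)\,\nu(dy).$$
The second is Mecke's formula, which also holds for all nonnegative $F$.

**Theorem 3.1.** *For every list and every field, $\mathbf E_{z,i}\,\mathcal I(z,\sigma(z,i))\le(\ln N)/T$.*

*Proof.* Let $\nu$ be the intensity of $Y$. We must show that $\int\mathrm{KL}(Q_y\|Q)\,\nu(dy)\le\ln N$. For a bounded function $f(\pi,y)$, put
$$U(\pi)=\sum_{y\in Y}f(\pi,y)-\int(e^{f(\pi,y)}-1)\,\nu(dy).$$
Each $e^{U(\pi)}$ has mean 1, so $\mathbf E\max_\pi U(\pi)\le\ln N$. Evaluate $U$ at the leader and apply Mecke's formula:
$$\int\sum_\pi\Big[Q_y(\pi)f(\pi,y)-Q(\pi)\big(e^{f(\pi,y)}-1\big)\Big]\,\nu(dy)\le\ln N.$$
Take $f=\ln(Q_y(\pi)/Q(\pi))$, truncated to $[-k,k]$, with $f=0$ when both probabilities vanish. Each bracket is concave in $f$ and vanishes at 0, and our $f$ lies between 0 and its maximizer. So each bracket is nonnegative. As $k\to\infty$ their sum tends to $\mathrm{KL}(Q_y\|Q)$, and Fatou's lemma finishes the proof. $\square$

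Below we also use the data processing inequality, the convexity of KL, and the bound $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

## 4 Shopping for noise

A *tuning step* picks a uniform label $i$. It draws $n$ independent perturbations $Y_1,\dots,Y_n$ and $n$ random seeds, and stores them together with $i$ and the current $L$. For every $z$, it replaces $\sigma(z,i)$ by the admissible neighbor $\sigma'$ of least estimated price. The estimate is
$$R(\sigma')+\frac{|\nu_{\sigma'}|}n\sum_{k=1}^n\big[\mathrm{top}(L+Y_k+(z,w_k))-\mathrm{top}(L+Y_k)\big].$$
Here $|\nu|$ denotes total mass, and $w_k$ is drawn from $\nu_{\sigma'}/|\nu_{\sigma'}|$ using the $k$th seed.

The replacement is carried out lazily. To compute $\sigma(z,i)$, we start from $\sigma_0$ and replay the stored steps with label $i$. The stored $Y_k$ are explicit lists, so the replay involves no recursion. To sample $Y$, we draw a Poisson number of pairs $(z,i)$, with mean $TB$. We keep each with probability $|\nu_{\sigma(z,i)}|/B$ and draw its $w$. Thus polynomially many steps take expected polynomial time.

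Let $\Theta=\lceil4B/\delta^2\rceil$. Choose $m$ and $n$ polynomially large, so that
$$\epsilon:=\frac{2B^2}{\sqrt n}+\frac{8TB^2}m\le\frac{\delta^2}{2T\Theta}.$$
To *tune the field* is to perform a number of steps chosen uniformly from $\{0,\dots,\Theta m-1\}$.

**Lemma 4.1.** *Tuning increases $\Phi$ by at most $\delta$ in expectation. Afterwards, for a fresh pair $(z,i)$, the state $\sigma(z,i)$ is settled at $z$ with probability at least $1-\delta$.*

*Proof.* Consider one step, and fix its samples. Let $\nu^-$ and $\nu^+$ be the intensities contributed by the chosen label before and after the step. For each, both the mass and the integral of $\|w\|$ are at most $a=TB/m$. Let $Y^\circ$ be the perturbation from the other labels, and define $G^\circ$ using $Y^\circ$ in place of $Y$.

Let $Y^\pm$ be Poisson with intensity $\nu^\pm$. Given $Y^\pm$, the expected increase of $\mathrm{top}(L+Y^\circ)$ on adding $Y^\pm$ equals $\sum_{y\in Y^\pm}G^\circ(y)$ if $Y^\pm$ has at most one term. Otherwise the two differ by at most $2\sum_{Y^\pm}\|w\|$. By Mecke's formula the expected discrepancy is at most $2a^2$. Also $|G^\circ-G|\le2a\|w\|$, because $Y^-$ is nonempty with probability at most $a$. Therefore the step changes $\mathbf E\,\mathrm{top}(L+Y)$ by at most
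$$\int G\,d\nu^+-\int G\,d\nu^-+8a^2.$$

Let $s$ be the average over $(z,i)$ of the price of $\sigma(z,i)$ minus the least price of a neighbor. The cheapest neighbor is admissible, since an inadmissible state has price greater than $B_0\ge\mathrm{price}(\sigma_0)$. Each estimated price is unbiased, with variance at most $B^2/n$. So the largest error among the neighbors has expectation at most $B^2/\sqrt n$. Altogether,
$$\mathbf E(\text{change in }\Phi)\le\frac Tm(\epsilon-s).$$

The expected increase during tuning is thus at most $T\Theta\epsilon\le\delta$.

For the second claim, note that $\mathrm{top}(L)\le\Phi\le\mathrm{top}(L)+2TB$. The lower bound holds because $\mathbf E\,Y(\pi)\ge0$ for every $\pi$. Imagine performing all $\Theta m$ steps, and sum the last display over them. At a uniformly random step this gives $\mathbf E\,s\le2B/\Theta+\epsilon\le\delta^2$. Now apply Markov's inequality. $\square$

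*Proof of (2).* Appending $(z^t,w^t)$ changes $\Phi$ by exactly $G^t(w^t)$. Tuning adds at most $\delta T\le1$ in total, in expectation. At the end, $\Phi\ge\mathrm{top}(L^T)$. $\square$

*Proof of (3).* The pair $(z^t,i)$ is independent of the tuned field. If its state is settled, apply stability and then Theorem 3.1. Otherwise use $G^t(w^t)-g^t\cdot x^t\le B+1$. Each round contributes at most $\alpha+\beta(\ln N)/T+\delta(B+1)$. $\square$

In both of our schemes, a state contains invertible $d\times d$ matrices. For a parameter $\rho>0$, each matrix $A$ contributes to the reserve a multiple of
$$\varphi(A)=\rho\|A\|_F^2-\ln\det(\rho AA^\top)-d.$$
By considering singular values, $\varphi(A)\ge\max\{0,\ \rho\|A\|_F^2/2-d\}$. So admissible matrices have polynomially bounded norm. The neighbors of a state include those that replace one matrix $A$ by $A(I\pm\sqrt\delta\,e_je_k^\top)$, for all $j,k$.

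**Observation 4.1.** *Let $f(E)$ be the price when $A$ is replaced by $A(I+E)$. Suppose its second derivatives along the segments to these neighbors are polynomially bounded. If the state is settled, then $\nabla f(0)$ is negligible.*

*Proof.* If the second derivatives are at most $C$, Taylor's theorem bounds each partial derivative by $\delta/\sqrt\delta+C\sqrt\delta$. $\square$

The gradient of $\varphi(A(I+E))$ at $E=0$ is $2\rho A^\top A-2I$, and its second derivatives along these segments are polynomially bounded.

## 5 Listed decisions

In this section we use the following normalization instead of the spanner.

**Theorem 5.1.** *Suppose that $\|x\|_2\le2T$ on $S$, that $\|g^t\|_2\le1$, and that $|g^t\cdot x|\le1$ on $S$. Let $\Gamma\ge1+\max_q\ln\det(I+T\Sigma_q)$ be given. With the general oracle, expected regret $O(\sqrt{\Gamma T\log N}\,\log T)$ is attainable in expected time polynomial in $d$, $K$ and $T$.*

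Theorem 1.1 follows. Multiply the spanner coordinates of decisions by $\sqrt d$, divide those of gains by $\sqrt d$, and take $\Gamma=O(d\log T)$. Theorem 5.1 also applies in a Hilbert space, since we may work in the span of the $K$ decisions.

### 5.1 The scheme.

Set $\rho=1/T$ and $\eta=\sqrt{\ln N/(\Gamma T)}\,/\ln T$. We may assume that $\sqrt{\Gamma T\ln N}\,\ln T\le T$. Then $\eta\le1/2$ and $\log(1/\eta)=O(\log T)$. Let $\mathcal H$ be the set of powers of two in $[1,1/\eta]$, and put
$$k^*=\lceil\log_2(1+4T^3)\rceil,\qquad\lambda=\eta|\mathcal H|k^*=O(\eta\log^2T).$$

A state consists of a matrix $A$ and counters $k_{x,h}\in\{0,\dots,k^*\}$, for $x\in S$ and $h\in\mathcal H$. Its reserve is $\lambda\varphi(A)$. Put
$$v(x)=1+\|A^\top x\|_2^2,\qquad n(x)=\sum_h(k^*-k_{x,h}).$$
Let $\mathbf 1_x$ be the indicator function of $x$. The measure $\nu_\sigma$ is the sum of two parts:

- *noise*: mass $2^{k_{x,h}}/h^2$ on each of $h\mathbf 1_x$ and $-h\mathbf 1_x$;
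- *subsidy*: mass $\eta\,v(x)n(x)$ on $\mathbf 1_x$.

Besides the neighbors already specified, a neighbor may raise one counter by 1. Such a move doubles a noise rate and pays for it by giving up some subsidy. In this way $K$ noise rates are tuned separately, while the reserve depends on a single matrix.

For every distribution $q$,
$$\mathrm{tr}\big(\Sigma_q(\Sigma_q+\rho I)^{-1}\big)\le\ln\det(I+T\Sigma_q)\le\Gamma-1.\tag{5}$$
By Lemma A.1 we can find $q_0$ with $x^\top(\Sigma_{q_0}+\rho I)^{-1}x\le\Gamma$ on $S$. The initial state has all counters 0 and $A=(\Sigma_{q_0}+\rho I)^{-1/2}$. Thus $\varphi(A)\le\Gamma$ and $v\le2\Gamma$. For every policy, the initial perturbation satisfies
$$\ln\mathbf E\,e^{\eta Y(\pi)}\le T\Big[\sum_{h}\frac{2(\cosh\eta h-1)}{h^2}+2\lambda\Gamma(e^\eta-1)\Big]=O(\eta\lambda\Gamma T).$$
Consequently
$$\Phi_0\le(\ln N)/\eta+O(\lambda\Gamma T).\tag{6}$$

### 5.2 The playing rule.

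At the current context, define
$$p(x)=G(\mathbf 1_x)\ge P(x),\qquad\Delta(x,h)=G(h\mathbf 1_x)+G(-h\mathbf 1_x)=D(h\mathbf 1_x)+D(-h\mathbf 1_x).$$
By sampling, obtain estimates $\hat p>0$ and $\hat\Delta$ such that, with probability at least $1-\delta$,
$$p\le\hat p\le p+\delta,\qquad\Delta-\delta\le\hat\Delta\le\Delta.$$
Let $Z=\sum_x\hat p(x)$, and play $x^t\sim q=\hat p/Z$. If $Z>2$, output $w\equiv1$. Otherwise put
$$\Sigma=\Sigma_q+\rho I,\qquad\ell(x)=1+x^\top\Sigma^{-1}x,\qquad\hat g(x)=(g\cdot x^t)\,x^\top\Sigma^{-1}x^t.$$

Say that $x$ *passes* at $h\in\mathcal H$ if
$$\hat\Delta(x,h')\le8\hat p(x)\,h'^2/h\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h.$$
Let $h(x)$ be the largest such $h$, or $1/2$ if there is none. Let $\tilde g(x)$ be $\hat g(x)$ truncated to $[-h(x)/4,\,h(x)/4]$. Output
$$w(x)=\begin{cases}\tilde g(x)+3\ell(x)/h(x)&\text{if }h(x)\ge4\ell(x),\\1&\text{otherwise.}\end{cases}$$

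**Lemma 5.1.** *This rule is optimistic.*

*Proof.* Fix the estimates, accurate or not. The claim is clear where $w(x)$ is set to 1. For the other $x$ we have $\mathbf E\,\hat g(x)^2\le\ell(x)$, and
$$|\mathbf E\,\hat g(x)-g\cdot x|=\rho\,|x^\top\Sigma^{-1}g|\le\sqrt{\ell(x)/T}\le\eta\ell(x)+\frac1{\eta T}.$$
Truncation at $h/4$ changes a number $y$ by at most $y^2/h$. Since $\eta\le1/h(x)$,
$$|\mathbf E\,\tilde g(x)-g\cdot x|\le\frac{2\ell(x)}{h(x)}+\frac1{\eta T}.\tag{7}$$
Since $\eta|\tilde g(x)|\le1$, we also have $\mathbf E\,e^{-\eta\tilde g(x)}\le\exp(-\eta\,\mathbf E\,\tilde g(x)+\eta^2\ell(x))$. Together these prove the claim. $\square$

**Lemma 5.2.** *The rule is stable, with $\alpha=O(\eta\Gamma+1/(\eta T))$ and $\beta=O(1/\eta)$.*

*Proof.* Let the state be settled. Inaccurate estimates contribute negligibly, so assume they are accurate. Define
$$\kappa(x,h)=\mathrm{KL}(Q_{z,h\mathbf 1_x}\|Q)+\mathrm{KL}(Q_{z,-h\mathbf 1_x}\|Q),\qquad\mathcal I_x=\sum_h2^{k_{x,h}}\kappa(x,h)/h^2.$$
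Then $\sum_x\mathcal I_x\le\mathcal I$.

*Step 1: second differences.* Let $P_\pm=\Pr(X_{\pm h\mathbf 1_x}=x)$. Since $G(w)\le\mathbf E\,w(X_w)$, we have $\Delta(x,h)\le h(P_+-P_-)$. Each $(\sqrt{P_\pm}-\sqrt{P(x)})^2$ is at most the corresponding divergence. Hence
$$\Delta(x,h)\le h\Big(\sqrt{8P(x)\kappa(x,h)}+\kappa(x,h)\Big).\tag{8}$$
As $\kappa(x,2)\le4\mathcal I_x$, Cauchy–Schwarz gives
$$\sum_x\Delta(x,2)=O(\sqrt{\mathcal I}+\mathcal I)=O(\eta+\mathcal I/\eta).\tag{9}$$
Now $p(x)-P(x)=D(\mathbf 1_x)\le\Delta(x,2)$, so
$$\|P-q\|_1\le2(Z-1)=O(\eta+\mathcal I/\eta).\tag{10}$$
If $Z>2$, then $G(w)-g\cdot x^t\le2\le2(Z-1)$, and we are done. Assume from now on that $Z\le2$.

*Step 2: the subsidy dominates the variance.* The price of the state is
$$\sum_{x,h}2^{k_{x,h}}\frac{\Delta(x,h)}{h^2}+\eta\sum_xp(x)v(x)n(x)+\lambda\varphi(A).$$
By Observation 4.1, the matrix
$$A^\top\Big(\eta\sum_xp(x)n(x)\,xx^\top+\lambda\rho I\Big)A$$
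differs negligibly from $\lambda I$, so it is at least $\lambda I/2$. Since $\eta n(x)\le\lambda$ and $p\le2q$, we get $A^\top\Sigma A\succeq I/4$. Thus $\Sigma^{-1}\preceq4AA^\top$, and $\ell(x)\le4v(x)$.

*Step 3: failing the test costs information.* Suppose $x$ fails at $h$, with witness $h'\le h$. Then $\Delta(x,h')>8p(x)h'^2/h$. By (8),
$$\kappa(x,h')\ge\min\Big\{\frac{\Delta(x,h')^2}{32P(x)h'^2},\ \frac{\Delta(x,h')}{2h'}\Big\}\ge\frac{\Delta(x,h')}{4h}.$$
So $\mathcal I_x\ge\chi/(4h)$, where $\chi=2^{k_{x,h'}}\Delta(x,h')/h'^2$.

If $k_{x,h'}<k^*$, raising this counter changes the price by $\chi-\eta p(x)v(x)$. The state is settled, so $\chi\ge\eta p(x)\ell(x)/4-\delta$. If $k_{x,h'}=k^*$, the same bound holds, because $2^{k^*}\ge\ell(x)$ and $\Delta(x,h')/h'^2\ge8\eta p(x)$. In either case,
$$p(x)\ell(x)/h\le(16\mathcal I_x+4\delta)/\eta.$$

For each $x$, either $x$ fails at $2h(x)$, or $h(x)=\max\mathcal H\ge1/(2\eta)$. Also $\sum_x\hat p(x)\ell(x)\le2\Gamma$, by (5). Therefore
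$$\sum_x\hat p(x)\,\ell(x)/h(x)=O(\eta\Gamma+\mathcal I/\eta).\tag{11}$$

*Step 4: one decision at a time.* We claim that for every $w$,
$$D(w)\le\tfrac12\sum_xD\big(2w(x)\mathbf 1_x\big).\tag{12}$$
Fix $Y$, and let $x^*$ be the leader's decision. Let $\mathrm{gap}(x)$ be the amount by which the best policy playing $x$ at $z$ trails the leader, or $\infty$ if there is no such policy. Then $D(w)$ is the expectation of
$$\max_x\,[\,w(x)-w(x^*)-\mathrm{gap}(x)\,].$$
For $x=x^*$ the bracket is zero. For $x\ne x^*$ it is the average of $2w(x)-\mathrm{gap}(x)$ and $-2w(x^*)-\mathrm{gap}(x)$. These are bounded by the corresponding maxima for $2w(x)\mathbf 1_x$ and $2w(x^*)\mathbf 1_{x^*}$. All such maxima are nonnegative, so (12) follows.

If $w(x)$ was set to 1, its summand in (12) is at most $\Delta(x,2)$. Otherwise $|2w(x)|\le h(x)$. Let $h'$ be the least element of $\mathcal H$ that is at least $|2w(x)|$. Then $h'\le h(x)$ and $h'^2\le1+16w(x)^2$. Since $x$ passes at $h(x)$, its summand is at most
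$$\Delta(x,h')\le8\hat p(x)\big(1+16w(x)^2\big)/h(x)+\delta.$$
We have $\mathbf E\,w(x)^2\le4\ell(x)$. So (9) and (11) give $\mathbf E\,D(w)=O(\eta\Gamma+\mathcal I/\eta)$.

Finally,
$$\mathbf E\,[G(w)-g\cdot x^t]=g\cdot(\bar P-\bar q)+\sum_xP(x)\big(\mathbf E\,w(x)-g\cdot x\big)+\mathbf E\,D(w).$$
The first term is bounded by (10). In the second, $\mathbf E\,w(x)-g\cdot x\le8\ell(x)/h(x)+1/(\eta T)$. This follows from (7) when $h(x)\ge4\ell(x)$, and from $1-g\cdot x\le2$ otherwise. Applying (11) completes the proof. $\square$

*Proof of Theorem 5.1.* By (4), (6) and the two lemmas, the expected regret is $O((\ln N)/\eta+\eta\Gamma T\log^2T)$. Substitute the value of $\eta$. $\square$

## 6 Linear oracles

A linear oracle cannot perturb or truncate one decision at a time. We use Gaussian perturbations at several scales instead, and we explore the decisions to which they move the leader.

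By appending a constant coordinate before choosing the spanner, we may assume that constant functions are linear on $S$. We identify linear functions with vectors.

### 6.1 The scheme.

Set $\eta=\sqrt{\ln N/T}\,/d$, $\rho=\eta^2$ and $\theta_0=\eta d^2$. Let $\lambda$ be the largest power of two not exceeding $\sqrt{\ln N/(T\ln T)}$. We may assume that $\theta_0\le1/16$, since otherwise Theorem 1.2 is trivial. Let $\mathcal S=\{\lambda,2\lambda,4\lambda,\dots,1\}$, so that $|\mathcal S|=O(\log T)$.

A state is a family of matrices $(A_s)_{s\in\mathcal S}$, with reserve $\lambda\sum_s\varphi(A_s)$. Its measure is the sum over $s$ of $\lambda/s$ times the law of $A_s\xi$, where $\xi$ is a standard Gaussian vector. Initially every $A_s=\eta I$. Since $\mathbf E\|\eta\xi\|\le2\eta d$,
$$\Phi_0=O(\eta dT+\lambda dT\log^2T).\tag{13}$$

Write $\mathcal I=\sum_s\mathcal I_s$, where $\mathcal I_s=(\lambda/s)\,\mathbf E_\xi\,\mathrm{KL}(Q_{z,A_s\xi}\|Q)$. Let $P_s$ be the law of $X_{A_s\xi}$, over both $Y$ and $\xi$.

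**Lemma 6.1.** *In a settled admissible state, the following hold for every $s$.*

*(a) If $\|A_s^{-1}w\|_2\le1/2$, then $D(w)\le6sd$.*

*(b) If $\Sigma\succeq\Sigma_{P_s}/C$ and $\Sigma\succeq4\eta dI$, then $\|A_s^{-1}\Sigma^{-1/2}\|_F^2\le4C\,\mathcal I_s/(\lambda s)+3\eta$.*

*Proof.* Write $A=A_s$, $X=X_{A\xi}$ and $M=\mathbf E\,X\xi^\top$. The function $E\mapsto\mathbf E\,G(A(I+E)\xi)$ is convex, and $A^\top M$ is a subgradient at 0. Differentiating the Gaussian density, and using $|G(w)|\le\|w\|$, shows that it is smooth near 0, with polynomially bounded second derivatives. So Observation 4.1 gives
$$A^\top(M/s+2\rho A)=2I+F,\qquad\|F\|_{\mathrm{op}}\le1.\tag{14}$$
We have $\mathrm{tr}(A^\top M)=\mathbf E\,X\cdot A\xi\ge\mathbf E\,G(A\xi)=\mathbf E\,D(A\xi)\ge0$. Taking traces in (14) therefore yields
$$\mathbf E\,D(A\xi)\le3sd,\qquad\rho\|A\|_F^2\le3d/2.$$

For (a), let $e$ be the unit vector along $A^{-1}w$. The event $\xi\cdot e>0$ has probability $1/2$, and on it $\xi$ has conditional mean $\sqrt{2/\pi}\,e$. By Jensen's inequality, $D(\sqrt{2/\pi}\,Ae)\le2\,\mathbf E\,D(A\xi)\le6sd$. The point $w$ lies on the segment from 0 to $\sqrt{2/\pi}\,Ae$, so (a) follows.

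For (b), let $\psi(X)=\mathbf E[\xi\mid X]$. Any law with mean $\psi$ has divergence at least $\|\psi\|_2^2/2$ from the standard Gaussian. So $\mathbf E\|\psi(X)\|_2^2$ is at most twice the mutual information of $\xi$ and $X$. That information is at most $\mathbf E_\xi\,\mathrm{KL}(Q_{z,A\xi}\|Q)=s\mathcal I_s/\lambda$.

Put $W=\Sigma^{-1/2}M$. By Cauchy–Schwarz,
$$\|W\|_F^2=\mathbf E\big[(W^\top\Sigma^{-1/2}X)\cdot\psi(X)\big]\le\sqrt C\,\|W\|_F\sqrt{2s\mathcal I_s/\lambda}.$$
Thus $\|W\|_F^2\le2Cs\mathcal I_s/\lambda$. By (14), $A^{-\top}=(M/s+2\rho A)(2I+F)^{-1}$, and the last factor has norm at most 1. Hence
$$\|\Sigma^{-1/2}A^{-\top}\|_F^2\le\frac{2\|W\|_F^2}{s^2}+\frac{8\rho^2\|A\|_F^2}{4\eta d}\le\frac{4C\mathcal I_s}{\lambda s}+3\eta.\qquad\square$$

### 6.2 The playing rule.

Let $P'$ be the average of the laws $P_s$. The rule mixes three distributions with the spanner. The first covers $P'$ while keeping nearly the mean of $P$. The second provides a linear upper bound on the variance. The third prevents very large estimates.

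1. Sample empirical versions $\hat P$ and $\hat P'$ of $P$ and $P'$, with means $u$ and $u'$. Take enough samples that, with probability $1-\delta$, the means and second moment matrices are accurate to within $\delta$ in norm.

2. For $\theta=\lambda,2\lambda,\dots$, minimize to within $\delta$ the distance
$$\big\|u-\tfrac14u'-\tfrac34m_1-\theta(m_2-m_3)\big\|_2$$
over $m_1,m_2,m_3\in\mathrm{conv}\,S$. Stop at the first $\theta$ for which the distance found is at most $3\delta$. This happens by $\theta=1/4$, since $m_1=m_2=u$ and $m_3=u'$ then give distance 0. Let $q_1$ mix $\hat P'$, with weight $1/4$, and a distribution of mean $m_1$, with weight $3/4$.

3. Apply Lemma A.2 with center $u$, slack $\theta_0$ and ridge $\eta$. This gives a distribution $q_2$ and a linear function $b$ with
$$x^\top(\Sigma_{q_2}+\eta I)^{-1}x\le b(x)\le4/\eta\ \text{ on }S,\qquad b(u)=O(d^2).$$

4. Put
$$\Sigma^\circ=\tfrac14\Sigma_{q_1}+\tfrac14\Sigma_{q_2}+4\eta dI,\qquad\tau_s=\|A_s^{-1}(\Sigma^\circ)^{-1/2}\|_F^2,\qquad\gamma=2^{10}d\,\tau_1.$$
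If $\gamma>1/4$, play anything, output $w\equiv1$, and stop.

5. Apply Lemma A.1, with ridge $\eta$, to the list consisting of $e_1,\dots,e_d$ and the supports of $q_1$ and $q_2$. Call the result $q_3$. Let $q$ give weight $\gamma$ to $q_3$, weight $4\theta_0$ to the uniform distribution on $e_1,\dots,e_d$, and the rest equally to $q_1$ and $q_2$.

6. Play $x^t\sim q$. Output $w=\hat g+4\eta b$, where $\hat g=(g\cdot x^t)\,\Sigma_q^{-1}x^t$.

Step 2 can be done by the Frank–Wolfe method. With $k$ linear optimizations it minimizes a squared distance over a convex set to within $O(\mathrm{diameter}^2/k)$, and it returns explicit mixtures [16].

**Lemma 6.2.** *This rule is optimistic. It is stable with $\alpha=O(\lambda d+\eta d^2)$ and $\beta=O(d\log T/\lambda)$.*

*Proof.* Optimism is clear if $w\equiv1$. Otherwise $\Sigma_q\succeq\Sigma^\circ$, so on $S$ we have
$$x^\top\Sigma_q^{-1}x\le\min\{1/\eta,\ 4b(x)\}.$$
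Therefore $\hat g\cdot x$ is an unbiased estimate of $g\cdot x$, with absolute value at most $1/\eta$ and second moment at most $4b(x)$. Optimism follows from $e^{-y}\le1-y+y^2$ for $|y|\le1$.

For stability, we may again assume that the samples are accurate. Then $\Sigma^\circ\succeq\Sigma_{P'}/16\succeq\Sigma_{P_s}/(16|\mathcal S|)$. By Lemma 6.1(b),
$$\sum_ss\,\tau_s\le64|\mathcal S|\,\mathcal I/\lambda+6\eta.\tag{15}$$
In particular $\gamma=O(\eta d+d\,\mathcal I\log T/\lambda)$. If the rule stops in step 4, then $G(w)-g\cdot x^t\le2\le8\gamma$, as required. Otherwise
$$\mathbf E\,[G(w)-g\cdot x^t]=g\cdot(\bar P-\bar q)+4\eta\,b(\bar P)+\mathbf E\,D(w).$$
The middle term is $O(\eta d^2)$. We bound the other two in turn.

*The change of mean.* Let $\theta^*$ be the mass of the negative part of $P-P'/4$. Where $P'>4P$ we have $\sqrt{P'}-\sqrt P\ge\sqrt{P'}/2$. Hence
$$\theta^*\le\sum_x\big(\sqrt{P'(x)}-\sqrt{P(x)}\big)^2\le\mathrm{KL}(P'\|P)\le\mathcal I/\lambda.$$
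The positive part has mass $3/4+\theta^*$. Writing $m_\pm$ for the normalized means of the two parts,
$$\bar P-\tfrac14\bar P'=\tfrac34m_++\theta^*(m_+-m_-).$$
So step 2 stops with $\theta\le\max\{\lambda,2\theta^*\}$.

Up to negligible errors, $|g\cdot(\bar P-\bar q_1)|\le2\theta$ by step 2, and $|g\cdot(\bar P-\bar q_2)|\le2\theta_0$ by Lemma A.2. Thus
$$g\cdot(\bar P-\bar q)=O(\lambda+\mathcal I/\lambda+\theta_0+\gamma).$$

*The term $D(w)$.* Since $|4\eta b|\le16$ on $S$, we have $\|\Sigma_q^{1/2}\,4\eta b\|_2\le16$. So $\|A_s^{-1}\,4\eta b\|_2\le16\sqrt{\tau_s}$. Also $\mathbf E\|A_s^{-1}\hat g\|_2^2\le\tau_s$. Together these give
$$\mathbf E\|A_s^{-1}w\|_2^2\le289\,\tau_s.$$

Next, $\Sigma_q\succeq\gamma(\Sigma_{q_3}+\eta I)$. By Lemma A.1, $x^\top\Sigma_q^{-1}x\le2d/\gamma$ on the support of $q$. Since $\tau_1\le2^{-12}$, we have with certainty
$$\|A_1^{-1}w\|_2\le\sqrt{2d\tau_1/\gamma}+16\sqrt{\tau_1}<1/2.$$
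So there is a least $s$ with $\|A_s^{-1}w\|_2\le1/2$. Applying Lemma 6.1(a) there gives
$$D(w)\le6\lambda d+\sum_{s<1}12sd\cdot\mathbf 1\big[\|A_s^{-1}w\|_2>1/2\big].$$
By Markov's inequality, $\mathbf E\,D(w)=O(\lambda d+d\sum_ss\tau_s)$. Now apply (15). $\square$

*Proof of Theorem 1.2.* By (4), (13) and Lemma 6.2, the expected regret is
$$O\Big(\frac{\ln N}\eta+\eta d^2T+\lambda dT\log^2T+\frac{d\log T\,\ln N}\lambda\Big)=O\big(d\sqrt{T\log N}\,\log^{3/2}T\big).\qquad\square$$

## 7 Lower bounds

We recall the standard product construction (see [25]), to confirm that Theorem 1.1 is optimal up to logarithmic factors. Let $N\ge d\ge2$ and $k=\lfloor\log N/\log d\rfloor$. Suppose that $T\ge Cdk$ for a large constant $C$. Take $S=\{e_1,\dots,e_d\}$, let $\mu$ be uniform on $k$ contexts, and let $\Pi$ contain all $d^k\le N$ policies.

Put $T'=\lfloor T/(2k)\rfloor\ge d$. By [4, Theorem 5.1], there is a distribution on cost sequences of length $T'$ against which every $d$-armed bandit algorithm has expected regret at least $\sqrt{dT'}/20$. The adversary draws such a sequence independently for each context. It uses that sequence on the first $T'$ visits to the context, and zero costs afterwards.

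The regret is a sum over contexts. A context visited at least $T'$ times contributes at least $\sqrt{dT'}/20$ in expectation. By a Chernoff bound, a context is visited fewer times with probability at most $e^{-T'/4}$, and it then contributes at least $-T'$. So every algorithm, efficient or not, has expected regret
$$\Omega\big(k\sqrt{dT'}\big)=\Omega\Big(\sqrt{dT\log N/\log d}\Big).$$
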